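# Wasserstein Distributionally Robust Regret-Optimal Control under Partial Observability and Model Discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributionally robust regret-optimal control with measurement feedback when both the noise law and the plant are uncertain. The noise law lies in a Wasserstein-2 ball of positive per-step radius around white Gaussian noise. The plant has a block-structured causal model error of bounded gain, which is either a deterministic nonlinear operator or a linear time-varying operator selected by the first noise sample. Regret is measured against the best control sequence for the true plant and the realized noise. Under a nondegeneracy condition on the error channels, we determine the exact long-horizon minimax regret over all deterministic causal controllers, including adaptive ones. Finite-dimensional linear time-invariant controllers approach this value. When the error gains are measured against the regulated output, synthesis is convex for nonlinear errors, and convex up to one scalar parameter for linear errors. For the quadratic cost criterion, an unstructured model error is exactly equivalent to an enlargement of the Wasserstein radius, which we identify. An example shows that this equivalence fails at radius zero.

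## I. Introduction

Regret-optimal (RO) control [2], [3] judges a causal controller by how much more it pays than a benchmark that sees the future. Its distributionally robust (DR) version minimizes the largest expected regret over a Wasserstein ball of noise laws. DR-RO control was introduced for full information in [4] and carried to measurement feedback by Hajar, Kargin and Hassibi [1]. Later work treats the infinite horizon [5] and output feedback against a clairvoyant benchmark [6]. For the quadratic cost and elliptical nominal laws, affine controllers are optimal among all causal ones [7]. All of these works assume a known plant. Resilience to model discrepancy is among the benefits claimed in [1], but a model error differs from exogenous noise: it reacts to the controller, can destabilize the loop, and changes what the benchmark can achieve.

Combining stochastic performance with model uncertainty is the robust $H_2$ problem, which goes back to Doyle's example [8]. The design in [9] minimizes an upper bound. Conditions such as those of [10] are exact for set-based models of white noise, but can be conservative for stochastic noise and causal errors. Exact results covering nonlinear controllers are known for deterministic quadratic constraints [11], [12] and for a relative entropy constraint [13]. In the Wasserstein setting, [14] obtains sufficient conditions by absorbing model mismatch into a larger ball. For regret, Liu and Seiler treat deterministic disturbances and linear controllers, with a nominal benchmark in [15] and, approximately, a benchmark that knows the plant in [16]. The latter paper leaves exact formulations and dynamic uncertainty open.

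The present paper treats both kinds of uncertainty together. We assume a white Gaussian nominal law, a positive radius, and the error classes and nondegeneracy condition of Section II-B.

1. Theorem IV.7 gives the exact long-horizon minimax regret over all deterministic causal controllers. Nonlinearity and adaptation bring no asymptotic advantage over linear time-invariant (LTI) control.
2. If the error gains are measured against the regulated output, Theorem V.1 reduces synthesis to semidefinite programs (SDPs) and at most one scalar search, for any number of error blocks.
3. For the quadratic cost and an unstructured error of gain $\delta$, Corollary V.3 shows that ordinary DR design is optimal once its radius is raised from $r$ to $r+\delta\sqrt{\rho_c}$. Here $\rho_c$ is the optimal cost per step, assumed finite.

The upper bound uses standard multipliers and the quadratic Wasserstein dual of [4], [1]. Two copies of the uncertainty also appear in [16]. The main work is the converse, in which an adversary must defeat an arbitrary controller while respecting every gain bound at every time. We use Blackwell approachability [17], implemented by online gradient descent [18], [19]. We also use the known insensitivity of the Wasserstein distance to information flow [20]: a small disturbance, invisible to the controller, tells the model error the future.

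Section II introduces the model and Section III states the problem. Section IV solves it, Section V gives tractable formulations, and Section VI contains an example and the limitations.

## II. Preliminaries

### A. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $\ell_2$ or operator norm, and $\langle X,Y\rangle=\operatorname{Tr}(XY)$. For two vectors or signals, $\Gamma(a,a')$ is the real part of their $2\times2$ Gram matrix. An interval subscript restricts signals to that interval. Transfer functions have real coefficients and variable $\zeta$, and $\int$ is the average over $|\zeta|=1$. FIR means finite impulse response. The constant $c$ may change from line to line.

### B. An Uncertain Linear Dynamical System

Consider
$$
\begin{aligned}
x_{t+1}&=Ax_t+Bu_t+w_t+H^wp_t,\qquad x_0=0,\\
y_t&=Cx_t+v_t+H^vp_t,\\
p_i&=\Delta_i(q_i),\qquad q_i=W_iz,\qquad i=1,\dots,k.
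\end{aligned}\tag{1}
$$
Here $x_t\in\mathbb R^n$, the noise is $\xi_t=(w_t,v_t)\in\mathbb R^d$, and $p=(p_1,\dots,p_k)$ is the output of the model error. The regulated output is $z_t=(x_t,u_t)$, with positive definite cost weights absorbed into $x$ and $u$. Let $H$ stack $H^w$ and $H^v$, so that the total disturbance is $e=\xi+Hp$.

A *contraction* is a strictly causal Borel map satisfying $\|\Delta_i(q)\|_{[0,t]}\le\|q\|_{[0,t]}$ for all $q$ and $t$. We treat two classes $\mathbf\Delta$ of model errors, each with a cone $\mathcal X$ of symmetric $2\times2$ matrices.

- **Nonlinear errors.** Each $\Delta_i$ is a fixed contraction, with no access to the noise except through $q_i$. The cone $\mathcal X$ consists of the nonnegative diagonal matrices.
- **Linear errors.** Each $\Delta_i$ is a linear time-varying contraction whose coefficients are Borel functions of $w_0$. The cone $\mathcal X$ consists of the positive semidefinite matrices.

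In both cases, if $\Delta_i$ maps $q_i,q_i'\in\ell_2$ to $p_i,p_i'$, then
$$
\langle X,\Gamma(q_i,q_i')-\Gamma(p_i,p_i')\rangle\ge0\qquad(X\in\mathcal X).\tag{2}
$$

**Assumption 1.** $(A,B)$ is stabilizable and $(C,A)$ is detectable. Writing $W_i=[W_i^x\;\;W_i^u]$, we have for every $i$
$$
W_i^x\ne0,\qquad W_i^x(\zeta I-A)^{-1}B+W_i^u\not\equiv0.\tag{3}
$$

Condition (3) says that each block reads the state and is affected by the control. It is used only for the converse.

### C. Controller Design

A controller $\pi$ is any sequence of Borel maps $u_t=\pi_t(y_0,\dots,y_t)$. Let $\mathcal K$ be the set of finite-dimensional LTI controllers that internally stabilize the nominal plant. For $K\in\mathcal K$, let $T_K$ be the closed-loop map from $e$ to $z$.

Let $F$ be the LQR gain, $S\succeq I$ its Riccati matrix, and $A_F=A+BF$. Choose $L$ with $A-LC$ stable, and put $\chi=\det(I-\zeta^{-1}A_F)$. The observer-based Youla parametrization [21] is
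$$
T_K=T_1+T_2QT_3,\tag{4}
$$
where $Q$ ranges over stable causal rational matrices, $T_1$ is the closed loop of the observer-based controller, and
$$
T_2=\begin{bmatrix}I\\F\end{bmatrix}(\zeta I-A_F)^{-1}B+\begin{bmatrix}0\\I\end{bmatrix},\qquad
T_3=\chi^{-1}\big(C(\zeta I-A+LC)^{-1}[I\;\;{-L}]+[0\;\;I]\big).
$$
The factor $\chi^{-1}$ is harmless, since it and its inverse are stable and causal. Note that
$$
[-F\;\;I]\,T_2=I,\qquad T_3\,\chi\begin{bmatrix}L\\I\end{bmatrix}=I.\tag{5}
$$

The *purified output* is the measurement produced by $e$ with zero control and zero initial state. On a finite horizon, (4) with block lower triangular $Q$ describes all controls that are causal linear functions of the purified output.

### D. Regret Against the True Plant

The cost is $J(\pi,\Delta,\xi)=\sum_{t\ge0}|z_t|^2$. Primes denote the signals of (1) under another control sequence $u'$, with the same $\Delta$ and $\xi$. The regret is
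$$
R(\pi,\Delta,\xi)=J(\pi,\Delta,\xi)-\inf_{u'}\|z'\|^2,
$$
with $R=\infty$ if $J=\infty$. Taking $u'=u$ shows that $R\ge0$. The benchmark is at least as good as any noncausal controller run on the true plant, including the one chosen in [1], [3].

## III. Distributionally Robust Regret-Optimal Control with Model Discrepancy

The noise acts for $N$ steps and vanishes afterwards, while the cost is summed over all time. Let $P_0$ be the standard Gaussian law on $\mathbb R^{Nd}$. For a per-step radius $r>0$, the ambiguity set is
$$
\mathcal P_N=\{P:\ \mathsf W_2(P,P_0)\le r\sqrt N\},
$$
where $\mathsf W_2^2(P,P_0)$ is the least value of $\mathbb E\|\xi-\xi^0\|^2$ over couplings of $\xi\sim P$ and $\xi^0\sim P_0$. We study
$$
V_N=\inf_\pi\ \sup_{\Delta\in\mathbf\Delta}\ \sup_{P\in\mathcal P_N}\mathbb E_P\,R(\pi,\Delta,\xi).\tag{6}
$$
Expectations of $R$ are understood as upper expectations. Measurability plays no role, since the upper bound below is pathwise and the converse uses finitely supported laws.

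## IV. Exact Solution

### A. The Dual Bound

We let the adversary choose the benchmark's trajectory and recover the process noise from it. Put $\eta=(z',p',p,v)$ and define
$$
D\eta=\big((\zeta I-A)x'-Bu'-H^wp',\ v\big),\qquad E\eta=D\eta+Hp.
$$
Thus $\xi=D\eta$ and $e=E\eta$. A *multiplier* is $\mu=(\gamma,X_1,\dots,X_k)\in[0,\infty)\times\mathcal X^k$. Set
$$
\phi_X(z,\eta)=|z|^2-|z'|^2+\sum_i\langle X_i,\Gamma(W_iz,W_iz')-\Gamma(p_i,p_i')\rangle.
$$
This function is convex in $z$ and, uniformly over bounded multipliers, satisfies
$$
\phi_X(z,\eta)\ge|z|^2-c|\eta|^2.\tag{7}
$$
Define the Hermitian matrix function $\Xi=\Xi_{K,\mu}$ on the unit circle by
$$
\eta^*\Xi\eta=\gamma|D\eta|^2-\phi_X(T_KE\eta,\eta).
$$
Finally, let
$$
\begin{aligned}
\mathcal B(K,\mu)&=\gamma(r^2-d)+\gamma^2\int\operatorname{Tr}(D\,\Xi^{-1}D^*),\\
\rho&=\inf\{\mathcal B(K,\mu):\ K\in\mathcal K,\ \Xi_{K,\mu}\succ0\text{ on }|\zeta|=1\},
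\end{aligned}\tag{8}
$$
with $\rho=\infty$ if no pair is feasible.

**Theorem IV.1.** *If $(K,\mu)$ is feasible in (8), then $\mathbb E_PR(K,\Delta,\xi)\le N\mathcal B(K,\mu)$ for all $N$, $\Delta\in\mathbf\Delta$ and $P\in\mathcal P_N$.*

*Proof.* Put $a_i=(X_i)_{11}$ and $z_p=T_KHp$. On vectors $\eta=(0,0,p,0)\ne0$, feasibility reads
$$
|z_p|^2+\sum_ia_i\big(|W_iz_p|^2-|p_i|^2\big)<0.\tag{9}
$$
Hence all $a_i>0$, and the map from $p$ to $q$ has gain below one in the norms weighted by the $a_i$. The small-gain argument on truncated signals gives $p,z\in\ell_2$.

Take any $u'$ with $z'\in\ell_2$. Then $\eta\in\ell_2$. By (2), Parseval's identity and completion of squares, every $\xi^0$, with Fourier transform $\hat\xi^0$, satisfies
$$
\|z\|^2-\|z'\|^2\le\sum_t\phi_X(z_t,\eta_t)\le\gamma\|\xi-\xi^0\|^2+\int\hat\xi^{0*}\big(\gamma^2D\,\Xi^{-1}D^*-\gamma I\big)\hat\xi^0.
$$
Take the supremum over $u'$ and the expectation under an optimal coupling, using $\mathbb E\,\hat\xi^0\hat\xi^{0*}=NI$. ∎

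**Remark 1:** Without model error, eliminating $z'$ turns $D\,\Xi^{-1}D^*$ into $(\gamma I-\mathcal C_K)^{-1}$, where $\mathcal C_K$ is the regret operator. Then (8) has the form of the dual in [1].

**Remark 2:** The bound holds even if $\Delta$ depends on the whole noise sequence. It also covers causal errors with feedthrough, such as constant perturbations of $(A,B,C)$, if they obey the gain bounds and the loop is well posed.

### B. A Gaussian Game on One Block

We first show that strict feasibility and finite order lose nothing. For causal $Q$ with square-summable coefficients, define $\Xi$ through (4). For a real FIR matrix $\Lambda$ with $d$ columns, not necessarily causal, put
$$
\mathcal L(Q,\mu,\Lambda)=\gamma(r^2-d)+\int\operatorname{Tr}\big(\gamma D\Lambda+\gamma\Lambda^*D^*-\Lambda^*\Xi\Lambda\big).
$$
This is affine in $\mu$. If $\Xi$ is bounded and uniformly positive, then $\sup_\Lambda\mathcal L=\mathcal B$.

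We also need the FIR map $\eta=Y\epsilon$ given by
$$
x'=\chi\,(\zeta I-A_F)^{-1}L\epsilon,\qquad u'=Fx',\qquad v=\chi\epsilon,\qquad p=p'=0.
$$
It has degree at most $n$ and gives $E\eta=\chi\,(L\epsilon,\epsilon)$. By (5),
$$
T_3EY=I,\qquad Q=[-F\;\;I](T_K-T_1)EY.\tag{10}
$$

**Lemma IV.2.** *If $\mathcal L(Q,\mu,\Lambda)\le\tau$ for all real FIR $\Lambda$, then $\rho\le\tau$.*

*Proof.* Scaling $\Lambda$ gives $\int\operatorname{Tr}\Lambda^*\Xi\Lambda\ge0$ for all $\Lambda$. Since $\Xi$ is integrable with real Fourier coefficients, $\Xi\succeq0$ almost everywhere. By (7), $T_KE$ is bounded, and by (10) so is $Q$.

Next we find a strictly feasible multiplier for this $Q$. Inequality (9) holds with $\le$. Choose $\varepsilon>0$ with $\varepsilon\sum_i\|W_i\|^2\le\frac12$, and put $X_i^0=\operatorname{diag}(2a_i+\varepsilon,\varepsilon)$. Then
$$
\phi_{X^0}(z_p,\eta)\le-\varepsilon|p|^2-\varepsilon|p'|^2-\tfrac12|z'|^2.
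$$
Replacing $z_p$ by $T_KE\eta=z_p+T_KD\eta$ adds at most $\frac\varepsilon2|p|^2+c|D\eta|^2$. Since $|v|\le|D\eta|$, a large $\gamma^0$ makes $\Xi$ uniformly positive at $\mu^0=(\gamma^0,X^0)$.

For $0<s<1$, the matrix $\Xi$ is therefore uniformly positive at $\mu^s=(1-s)\mu+s\mu^0$, and
$$
\mathcal B(Q,\mu^s)\le(1-s)\tau+s\,\mathcal B(Q,\mu^0).
$$

Replace $Q$ by its Fejér means. They are causal, FIR and uniformly bounded, and they converge almost everywhere. The matrix $\Xi$ is concave in the value of $Q$, and uniformly continuous in frequency when that value is fixed and bounded. As the Fejér kernel concentrates, Jensen's inequality therefore keeps $\Xi$ uniformly positive for all means of large order. By dominated convergence, $\rho\le\mathcal B(Q,\mu^s)$. Let $s\downarrow0$. ∎

A *strategy* on a block $[0,h)$ is a centered Gaussian law for $g=(\xi^0,\eta)$, with $\xi^0$ standard and $x'_0=0$. We set $x'_h=0$. The controlled plant starts from an arbitrary fixed state and is driven by $e=E\eta$. For now, $p$ and $p'$ are free inputs. With norms taken over the block, the payoff is
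$$
\begin{gathered}
\Phi(\mu)=\|z\|^2-\|z'\|^2+\langle\mu,G\rangle,\qquad \langle\mu,G\rangle=\gamma G_0+\sum_i\langle X_i,G_i\rangle,\\
G_0=hr^2-\|\xi-\xi^0\|^2,\qquad G_i=\Gamma(q_i,q_i')-\Gamma(p_i,p_i').
\end{gathered}
$$
Let $\mathcal M_b$ be the compact convex set of multipliers with $\gamma\le b$ and $X_i\preceq bI$.

**Lemma IV.3.** *Let $\tau<\rho$ and $b<\infty$. There is $h$ such that each $\mu\in\mathcal M_b$ has a strategy with $\min_Q\mathbb E\Phi(\mu)>\tau h$. Here the initial state is zero and $Q$ ranges over block lower triangular matrices.*

*Proof.* Suppose that for every $h$ the claim fails at some $\mu_h$. The expected payoff is affine in the covariance of $g$. It is convex and continuous in the linear map $\eta\mapsto z$, which ranges over a finite-dimensional affine space. By (7), it is coercive in that map when the free coordinates of $g$ have identity covariance. Under these conditions the lopsided minimax theorem [22] gives $\min\sup=\sup\min$. Thus some $Q_h$ satisfies
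$$
\mathbb E\Phi(\mu_h)\le\tau h\quad\text{for every strategy.}\tag{11}
$$

First take $\eta=Y\epsilon$, with $\epsilon$ white on $[0,h-n)$. Then (7) and (11) give $\mathbb E\|z\|^2\le ch$. Since $Q_h\epsilon=[-F\;\;I](z-T_1E\eta)$,
$$
\sum_{s<h-n}\sum_t\|Q_h[t,s]\|_F^2\le ch.\tag{12}
$$
The diagonal averages $\bar Q_h[j]=h^{-1}\sum_{0\le s<h-n-j}Q_h[s+j,s]$ therefore satisfy $\sum_j\|\bar Q_h[j]\|_F^2\le c$. Along a subsequence, $\mu_h\to\mu$ and $\bar Q_h[j]\to Q[j]$ for each $j$. The limit $Q$ is causal and square summable.

Now let $\Lambda$ be supported in $(-l,l)$ and take
$$
\eta_t=\sum_{s\in I}\Lambda_{t-s}\xi^0_s,\qquad I=[l,h-n-l).
$$
By independence, $\mathbb E\Phi(\mu_h)-\gamma_hhr^2$ is a sum of contributions from the samples $\xi^0_s$. Those with $s\notin I$ contribute $O(1)$ in total. For $s\in I$, discard the times $t\ge s+l$, whose terms have the form $\phi_X(z_t,0)\ge0$.

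What remains is a continuous function of $\mu_h$ and of the window $(Q_h[s+a,s+a'])_{-l\le a'\le a<l}$. It is convex in the window and is the same function for every $s$. Each entry of a window is $O(\sqrt h)$ by (12), so the average window tends to $(Q[a-a'])$.

Divide (11) by $h$, apply Jensen's inequality, and let $h\to\infty$. Then let $l\to\infty$ with $\Lambda$ fixed. By Parseval's identity the result is $\mathcal L(Q,\mu,\Lambda)\le\tau$. Lemma IV.2 gives $\rho\le\tau$, a contradiction. ∎

A nonlinear controller may produce heavy-tailed signals, so we truncate the payoff at a level $M$. On the event $\|z\|^2>M$, replace $\|z\|^2$ by $M$ and each $\Gamma(q_i,q_i')$ by zero. The resulting affine function $\tilde\Phi(\mu)=\tilde\Phi(0)+\langle\mu,\tilde G\rangle$ satisfies, for all multipliers,
$$
\tilde\Phi(0)\le\Phi(0),\qquad\langle\mu,\tilde G\rangle\le\langle\mu,G\rangle,\qquad|\tilde\Phi(0)|+|\tilde G|\le c(1+M+|g|^2).\tag{13}
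$$

**Lemma IV.4.** *Let $\tau<\rho$ and $b<\infty$. There are $h$ and a finite list of pairs (strategy, level) with the following property. Each $\mu\in\mathcal M_b$ can be measurably assigned a pair for which $\mathbb E\tilde\Phi(\mu)\ge\tau h$, for every initial state and every causal controller.*

*Proof.* Fix $\mu$ and its strategy from Lemma IV.3. The payoff is a strongly convex quadratic in $U=(x_0,u_0,\dots,u_{h-1})$. A triangular factorization gives
$$
\Phi(\mu)=\sum_{t=-1}^{h-1}|\tilde u_t-s_t|^2+\Phi^0(g).
$$
Here $\tilde u$ is an invertible lower triangular transform of $U$, with index $-1$ corresponding to $x_0$. The vector $s$ is linear in $g$, and $\Phi^0$ is a quadratic polynomial.

For any controller, $\tilde u_t$ is a function of the purified outputs up to time $t$, and $\tilde u_{-1}$ is constant. Among such sequences, $\mathbb E\Phi$ is minimized by the conditional means of the $s_t$. These give $x_0=0$ and a linear controller. The minimum $m_*$ therefore exceeds $\tau h$.

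Choose $c_1$ with $|s_t|\le c_1|g|$. Project each $\tilde u_t$ onto the ball of radius $c_1\theta$, and call the resulting payoff $\Phi^\theta$. The projected sequence is still causal, so $\mathbb E\Phi^\theta\ge m_*$.

On $\{|g|\le\theta\}$ we have $\Phi^\theta\le\Phi$ and $\Phi^\theta\le c(1+\theta^2)$. Wherever truncation acts, $\tilde\Phi\ge M-c|g|^2$. For large $M$, it follows that $\tilde\Phi\ge\Phi^\theta$ on $\{|g|\le\theta\}$. Elsewhere $\tilde\Phi-\Phi^\theta\ge-c(1+|g|^2)$, with $c$ independent of $\theta$ and $M$.

Taking $\theta$ and then $M$ large gives $\mathbb E\tilde\Phi(\mu)>\tau h$, with a margin independent of the controller and initial state. By (13), the same pair works on a neighborhood of $\mu$. Take a finite subcover of $\mathcal M_b$. ∎

### C. Realizing the Model Error

Choose $\bar x$ with $W_i^x\bar x\ne0$ for all $i$. Let $\xi^{(1)}$ be the noise whose only possibly nonzero samples are
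$$
w_0=\bar x,\qquad w_1=-A\bar x,\qquad v_1=-C\bar x.\tag{14}
$$
With $p$ fixed, adding $\xi^{(1)}$ moves $x_1$ by $\bar x$ and changes no other state and no measurement. No controller can detect it. Its first use is to give each block a reserve of input energy.

**Lemma IV.5.** *Let $t_0=n+3$. There is $c_0$, depending only on the plant, with the following property. For every controller and $\beta>0$, there are $\xi,u'$ on $[0,t_0)$ such that, with $p=p'=0$ and norms over this interval,*
$$
x'_{t_0}=0,\qquad\|\xi\|^2+\|z'\|^2\le c_0\beta,\qquad\Gamma(q_i,q_i')\succeq\beta I\quad\text{for all }i.
$$

*Proof.* Let $z^{(0)}$ be the controller's trajectory under zero noise, and let $z^{(1)}$ be the state pulse caused by (14). For a vector $\bar u$, the pair
$$
x=\zeta^{-3}\operatorname{adj}(I-\zeta^{-1}A)B\bar u,\qquad u=\zeta^{-2}\det(I-\zeta^{-1}A)\,\bar u
$$
is an undisturbed trajectory $z^{(2)}$ supported in $[2,t_0)$. By (3), choosing $\bar u$ outside finitely many proper subspaces makes every $W_iz^{(2)}$ nonzero.

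For $\lambda>0$ and $\sigma,\sigma'\in[0,1]$, take
$$
\xi=\lambda\sigma\xi^{(1)},\qquad z=z^{(0)}+\lambda\sigma z^{(1)},\qquad z'=\lambda(\sigma z^{(1)}+\sigma'z^{(2)}).
$$
Project $q_i,q_i'$ onto the span of the orthogonal signals $W_iz^{(1)},W_iz^{(2)}$. Their coordinates are the columns of $\lambda M_i$, where
$$
M_i=\begin{bmatrix}\alpha_i+\sigma&\sigma\\\alpha_i'&\sigma'\end{bmatrix}
$$
and $\alpha_i,\alpha_i'$ do not depend on $\sigma,\sigma'$.

The polynomial $\det M_i/(1+|\alpha_i|+|\alpha_i'|)$ is a combination of $\sigma\sigma'$, $\sigma'$ and $\sigma$ whose coefficients have absolute sum one. Such polynomials form a compact family, are nonzero, and are bounded by one on $[0,1]^2$. A product of $k$ of them therefore has maximum modulus at least some $c_k>0$. At a maximizing point, each factor has modulus at least $c_k$.

Since $\|M_i\|\le2(1+|\alpha_i|+|\alpha_i'|)$, every $M_i$ has smallest singular value at least $c_k/2$ at that point. Projection decreases Gram matrices, so a fixed multiple of $\sqrt\beta$ is a suitable $\lambda$. ∎

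The next lemma turns signals into operators. Its first part is a known form of causal interpolation [23], and we include a short proof. The hypothesis is
$$
\langle X,\Gamma_{[0,t)}(q,q')-\Gamma_{[0,t]}(p,p')\rangle\ge0\qquad(t\ge0,\ X\in\mathcal X).\tag{15}
$$

**Lemma IV.6.**

1. *If (15) holds for the semidefinite cone, some linear contraction maps $q$ to $p$ and $q'$ to $p'$.*
2. *Suppose finitely many quadruples satisfy (15) for the diagonal cone. Suppose that on $[0,t_0)$ all their outputs vanish and all their inputs are pairwise distinct. Then one contraction maps every input to its output.*

*Proof.* 1) Write $\mathbf q_t=[q_t\;\;q_t']$ and $\mathbf p_t=[p_t\;\;p_t']$, and put
$$
\Theta_t=\Gamma_{[0,t)}(q,q')-\Gamma_{[0,t)}(p,p'),\qquad \Theta_t^-=\Theta_t-\mathbf p_t^T\mathbf p_t\succeq0.
$$
Matrices with equal Gram matrices are related by a partial isometry. Hence there are $U_t,U_t'$ of norm at most one with
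$$
U_t\Theta_t^{1/2}=\begin{bmatrix}\mathbf p_t\\(\Theta_t^-)^{1/2}\end{bmatrix},\qquad
U_t'\begin{bmatrix}(\Theta_t^-)^{1/2}\\\mathbf q_t\end{bmatrix}=\Theta_{t+1}^{1/2}.
$$
The system $(p_t,s_t^-)=U_ts_t$, $s_{t+1}=U_t'(s_t^-,q_t)$, $s_0=0$, is linear and strictly causal, and reproduces both pairs. It is a contraction because $|s_{t+1}|^2+|p_t|^2\le|s_t|^2+|q_t|^2$ for every input.

2) At time $t\ge t_0$, if the input agrees on $[0,t)$ with a listed input, emit sample $t$ of the corresponding output. In all other cases emit zero. At most one listed input can match. The gain bound is (15), applied at the latest matching time so far. ∎

### D. The Minimax Theorem

**Theorem IV.7 (Exact minimax regret).** *Let Assumption 1 hold and let $r>0$. For either class of model errors, $V_N\le N\rho$ for all $N$, and*
$$
\lim_{N\to\infty}V_N/N=\rho.
$$
*More precisely:*

1. *If $\rho<\infty$ and $\varepsilon>0$, one controller in $\mathcal K$ has worst-case expected regret at most $(\rho+\varepsilon)N$ for every $N$.*
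2. *For each $\tau'<\rho$ there is $N_0$ with the following property. For every $N\ge N_0$ and every deterministic causal controller, there are $\Delta\in\mathbf\Delta$ and a finitely supported $P\in\mathcal P_N$ such that $R\ge\tau'N$ at every atom of $P$.*

*Proof.* Part 1 and the bound $V_N\le N\rho$ follow from Theorem IV.1. In part 2 we may assume $\tau'>0$. We first generate signals with $p,p'$ free, and then construct a model error that produces them.

*Step 1: constants.* As a function of $r^2>0$, the value $\rho$ is a nonnegative infimum of affine functions. It is therefore continuous or identically infinite. Choose $0<r_1<r_2<r$ and $\tau$ with $\tau'<\tau<\rho(r_1)$. Choose $b$ so large that
$$
\tau(1-3c_0/b)>\tau',\qquad r_1^2+(6c_0+2)\tau/b<r_2^2.\tag{16}
$$
Apply Lemma IV.4 at radius $r_1$. Set $\beta=3\tau N/b$ and $\nu=\lfloor(N-t_0)/h\rfloor$. Fix the controller. All estimates below are uniform in it.

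*Step 2: steering.* Run the start-up of Lemma IV.5, followed by $\nu$ blocks. In block $j$, draw $g_j$ afresh using the pair assigned to $\mu_j$, where $\mu_1=0$ and
$$
\mu_{j+1}=\operatorname{Proj}_{\mathcal M_b}\big(\mu_j-\nu^{-1/2}\tilde G_j\big).
$$
The benchmark's state vanishes at block boundaries, so the pieces form one trajectory. Complete $\xi^0$ with independent standard samples outside the blocks. Each block of $\xi^0$ is standard given the past, so $\xi^0\sim P_0$.

Expanding $|\mu_{j+1}-\mu|^2$ and telescoping gives, for all $m\le\nu$ and $\mu\in\mathcal M_b$,
$$
\sum_{j\le m}\big(\tilde\Phi_j(\mu_j)-\tilde\Phi_j(\mu)\big)\le\frac{\sqrt\nu}2\operatorname{diam}(\mathcal M_b)^2+\frac1{2\sqrt\nu}\sum_{j\le\nu}|\tilde G_j|^2.
$$
By (13), the right side has mean $O(\sqrt N)$. Given the past, $\tilde\Phi_j(\mu_j)$ has mean at least $\tau h$ and bounded variance. Markov's inequality and the martingale maximal inequality show that, with probability tending to one,
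$$
\sum_{j\le m}\tilde\Phi_j(\mu)\ge\tau hm-N^{3/4}\qquad(m\le\nu,\ \mu\in\mathcal M_b).\tag{17}
$$
Second moments and a union bound also give, with probability tending to one,
$$
\max_j\big(|g_j|^2+|\tilde\Phi_j(0)|\big)\le N^{3/4},\qquad\|\xi^0\|^2_{[0,t_0)}\le N^{3/4}.\tag{18}
$$

*Step 3: stopping.* Let $j^*$ be the first $m$ with $\sum_{j\le m}\tilde\Phi_j(0)\ge\tau h\nu-N^{3/4}$, or $\nu$ if there is none. Under (17) with $\mu=0$, the threshold is reached. Under (18), for large $N$, these partial sums are at most $\tau N$ up to $j^*$. Hence (13) and (17) give
$$
\sum_{j\le m}\langle\mu,G_j\rangle\ge-2\tau N\qquad(m\le j^*,\ \mu\in\mathcal M_b).\tag{19}
$$

Let $t_1$ be the end of block $j^*$. From $t_1$ on, discard the later choices of $\eta$ and use $\xi=\xi^0$ and $p=p'=0$ instead. Let the benchmark use the optimal offline control for the nominal plant.

By linear-quadratic dynamic programming, the optimal remaining cost from state $x$ exceeds that from state zero by
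$$
x^TSx+2x^T\lambda\ge-|\lambda|^2,\qquad \lambda=\sum_{t\ge0}(A_F^T)^{t+1}Sw_{t_1+t}.
$$
Since $j^*$ is a stopping time, $\mathbb E|\lambda|^2\le c$. Call a run *successful* if (17), (18) and $|\lambda|^2\le N^{3/4}$ hold. This has probability tending to one.

*Step 4: successful runs.* Add the contributions of the start-up, the blocks and the tail. For large $N$, (16) gives
$$
\|z\|^2-\|z'\|^2\ge-c_0\beta+\tau h\nu-2N^{3/4}>\tau'N.\tag{20}
$$
Using (19) with $\gamma=b$ and all $X_i=0$,
$$
\|\xi-\xi^0\|^2\le2c_0\beta+2N^{3/4}+r_1^2N+2\tau N/b\le r_2^2N.\tag{21}
$$
Now let $X\in\mathcal X$ have trace one. Use (19) with $X_i=bX$ and the other multipliers zero. The start-up supplies $\beta$, and an unfinished block removes at most $N^{3/4}$. Thus, for every $t\ge t_0$,
$$
\langle X,\Gamma_{[0,t)}(q_i,q_i')-\Gamma_{[0,t]}(p_i,p_i')\rangle\ge\beta-2\tau N/b-N^{3/4}\ge1.\tag{22}
$$
For $t<t_0$, condition (15) is trivial.

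*Step 5: the law and the model error.* Let $\mathcal S\subset\mathbb R^{Nd}$ be the set of noise sequences of successful runs. By (21), $\operatorname{dist}(\xi^0,\mathcal S)\le r_2\sqrt N$ with probability at least $1/2$. This distance is 1-Lipschitz in $\xi^0$, so the Gaussian Poincaré inequality bounds its variance by one. Therefore, for large $N$,
$$
\mathbb E\operatorname{dist}(\xi^0,\mathcal S)^2\le(r_2\sqrt N+\sqrt2)^2+1<r^2N.
$$
By separability and dominated convergence, some finite subset of $\mathcal S$ also has mean squared distance below $r^2N$. Mapping $\xi^0$ to its nearest point in that subset gives a finitely supported law strictly inside $\mathcal P_N$. Attach one successful run to each atom. All these runs share the same start-up.

Add a different small multiple of $\xi^{(1)}$ to each atom. Among the states, controls and measurements, only $x_1$ and $x_1'$ change. The law stays in $\mathcal P_N$, inequality (20) persists, and (15) holds by the margin in (22).

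The atoms now have distinct values of $w_0$. For linear errors, apply part 1 of Lemma IV.6 to each run and each error block, and let $w_0$ select the result.

For nonlinear errors, fix $i$. The signals $q_i$ of different runs differ at time one, and so do the signals $q_i'$. Each $q_i$ also differs from each $q_i'$ on $[0,t_0)$, since the start-up Gram matrix is nonsingular and the perturbations are small. Part 2 of Lemma IV.6 gives one contraction $\Delta_i$ for all runs.

In both cases, strict causality makes the solutions of (1) unique. They are therefore the constructed trajectories, and (20) gives $R\ge\tau'N$ at every atom. ∎

## V. Tractable Formulation

### A. Convex Synthesis

For fixed multipliers, (8) is convex in $Q$. We obtain joint convexity when $W_i=\delta_iI$ with $\delta_i>0$, so that each error is bounded relative to $(x,u)$. This includes separate bounds on the process model and the sensor model. Condition (3) is then automatic. Define
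$$
\begin{bmatrix}\alpha_{11}&\alpha_{12}\\\alpha_{12}&\alpha_{22}\end{bmatrix}=\begin{bmatrix}1&0\\0&-1\end{bmatrix}+\sum_i\delta_i^2X_i,\qquad\tilde Q=\alpha_{11}Q.
$$
For $\kappa\in\mathbb R$, define $\Psi$ and $\Omega_\kappa$ by
$$
\begin{aligned}
\Psi\eta&=(\alpha_{11}T_1+T_2\tilde QT_3)E\eta+\alpha_{12}z',\\
\eta^*\Omega_\kappa\eta&=(2\kappa\alpha_{12}-\kappa^2\alpha_{11}-\alpha_{22})|z'|^2+\sum_i\langle X_i,\Gamma(p_i,p_i')\rangle.
\end{aligned}
$$
Both are affine in $(X,\tilde Q)$. Let $\rho_{\kappa,l}$ be the value of
$$
\inf\ \gamma(r^2-d)+\int\operatorname{Tr}Z\quad\text{s.t.}\quad
\begin{bmatrix}Z&\gamma D&0\\\gamma D^*&\gamma D^*D+\Omega_\kappa&\Psi^*\\0&\Psi&\alpha_{11}I\end{bmatrix}\succ0\ \text{ on }|\zeta|=1.\tag{23}
$$
The variables are the multiplier $\mu$, a causal FIR matrix $\tilde Q$, and a Hermitian trigonometric polynomial $Z$. The last two have degree at most $l$. The constraint is affine and has fixed poles, so the Kalman–Yakubovich–Popov lemma [24] turns (23) into a finite SDP. Its size does not depend on $N$.

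**Theorem V.1.** *Let Assumption 1 hold, with $W_i=\delta_iI$. For nonlinear errors, $\rho_{0,l}\downarrow\rho$ as $l\to\infty$. For linear errors, $\inf_\kappa\rho_{\kappa,l}\downarrow\rho$. At any feasible point of (23), the controller with $Q=\tilde Q/\alpha_{11}$ has worst-case expected regret at most $N$ times the objective.*

*Proof.* Note that $\alpha_{11}\ge1$. Put $\Xi_\kappa=\gamma D^*D+\Omega_\kappa-\Psi^*\Psi/\alpha_{11}$. Expanding the squares gives
$$
\eta^*(\Xi-\Xi_\kappa)\eta=\alpha_{11}(\kappa-\alpha_{12}/\alpha_{11})^2|z'|^2\ge0.
$$
By Schur complements, the constraint in (23) says that $\Xi_\kappa\succ0$ and $Z\succ\gamma^2D\,\Xi_\kappa^{-1}D^*$. Every feasible point thus gives a feasible pair in (8) with no larger objective, and Theorem IV.1 applies.

Conversely, take a feasible pair in (8) and set $\kappa=\alpha_{12}/\alpha_{11}$. This is zero for diagonal multipliers. Approximate $Q$ uniformly by a causal FIR matrix. Then approximate $\gamma^2D\,\Xi^{-1}D^*$ uniformly from above by a trigonometric polynomial. ∎

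### B. Robust LQG Control as a Special Case

To remove the benchmark, take $\eta=(\xi,p)$, $D\eta=\xi$, $z'=p'=0$ and $X_i=\operatorname{diag}(a_i,0)$. Let $\rho_c$ be the resulting value of (8).

**Theorem V.2.** *Under Assumption 1 and $r>0$, Theorems IV.1 and IV.7 hold for both error classes with $J$ in place of $R$ and $\rho_c$ in place of $\rho$.*

*Proof.* The proofs of Section IV apply with the following simplifications.

- In (10), use $Y\epsilon=(\chi L\epsilon,\chi\epsilon,0)$.
- In Lemma IV.2, use $X_i^0=\operatorname{diag}(2a_i+\varepsilon,0)$.
- From Lemma IV.5, retain only $\|\xi\|^2\le c_0\beta$ and $\|q_i\|^2\ge\beta$.
- In Step 3, bound the tail cost below by zero.
- In Step 5, use part 1 of Lemma IV.6 with $q'=p'=0$, and part 2 with only the unprimed signals listed. ∎

For $\lambda>\|T_K\|_\infty^2$, define
$$
\psi_K(\lambda)=\lambda^2\int\operatorname{Tr}(\lambda I-T_K^*T_K)^{-1}-\lambda d\ \ge0,
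$$
and put
$$
f_K(s)=\inf_\lambda\sqrt{\lambda s^2+\psi_K(\lambda)},\qquad f(s)=\inf_{K\in\mathcal K}f_K(s).
$$
By Theorem V.2 with no error blocks, $f(s)^2$ is the optimal DR cost per step at radius $s$ for the exact model.

**Corollary V.3.** *In Theorem V.2, let $k=1$, $H=I$ and $W_1=\delta I$. Then $\rho_c<\infty$ if and only if $\delta\inf_K\|T_K\|_\infty<1$. In that case, $t^*=\sqrt{\rho_c}$ is the unique positive solution of*
$$
f(r+\delta t)=t.\tag{24}
$$
*Any sequence in $\mathcal K$ that approaches the exact-model optimum at radius $r+\delta t^*$ also approaches $\rho_c$ under model error.*

*Proof.* Put $\alpha=1+a_1\delta^2$, $\bar a=a_1/\alpha$, $\bar\gamma=\gamma/\alpha$ and $1/\lambda=1/\bar a+1/\bar\gamma$. Maximize first over the splitting $e=\xi+p$. Feasibility becomes $\lambda>\|T_K\|_\infty^2$, and $\mathcal B=\gamma r^2+\alpha\psi_K(\lambda)$.

Since $1/\alpha=1-\bar a\delta^2$, the inequality $\mathcal B<t^2$ reads
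$$
\bar\gamma r^2+\bar a\delta^2t^2+\psi_K(\lambda)<t^2.
$$
This itself forces $\bar a\delta^2<1$. For fixed $\lambda$, Cauchy–Schwarz shows that the first two terms have minimum $\lambda(r+\delta t)^2$. Hence the best bound for $K$ is below $t^2$ exactly when $f_K(r+\delta t)<t$.

The function $f^2$ is concave in $s^2$, so $f$ is continuous. The ratio $f(s)/s$ is nonincreasing, with limit $\inf_K\|T_K\|_\infty\ge1$. Thus $f(r+\delta t)/t$ decreases strictly from infinity to $\delta\inf_K\|T_K\|_\infty$. This proves the finiteness criterion and (24).

Finally, suppose $f_K(r+\delta t^*)\to t^*$. Since $f_K(s)/s$ is nonincreasing, every $t>t^*$ satisfies
$$
\limsup\frac{f_K(r+\delta t)}t\le\frac{t^*(r+\delta t)}{t(r+\delta t^*)}<1.\qquad∎
$$

## VI. An Example and Limitations

### A. The Value Can Jump at Radius Zero

Take the scalar plant $A=B=C=0$ in Corollary V.3, with $0<\delta<1$. The controller $K=0$ is optimal, $\psi_0(\lambda)=\lambda/(\lambda-1)$, and $f(s)=1+s$. For every $r>0$,
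$$
\rho_c=\Big(\frac{1+r}{1-\delta}\Big)^2.
$$

At $r=0$, under zero control, $p_t$ is independent of $w_t$ in both error classes. Hence
$$
\mathbb E\|x\|^2_{[0,t+1]}\le N+\delta^2\,\mathbb E\|x\|^2_{[0,t]},
$$
and the cost per step is at most $1/(1-\delta^2)$.

The long-horizon value therefore jumps by a factor of at least $(1+\delta)/(1-\delta)$, which is unbounded as $\delta\uparrow1$. Under exactly white noise, causality of the model error protects the controller. Any positive Wasserstein radius removes that protection.

### B. Limitations

The converse is asymptotic, and we give no rate in $N$ or in the degree $l$. It concerns deterministic controllers and does not cover randomization hidden from the adversary. Condition (3) excludes blocks driven by the control alone.

The worst-case errors make full use of the classes in Section II-B. For smaller classes, such as fixed LTI or parametric errors, we prove only the upper bound. For general weights $W_i$, the value is exact, but we claim no convexity in the at most $3k$ scalar entries of the $X_i$.

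## VII. Conclusion

For a white Gaussian nominal law, a positive radius and nondegenerate gain-bounded model errors of the two stated classes, (8) is the exact long-horizon minimax regret against the true plant. Finite-dimensional LTI controllers approach it, and no deterministic adaptive controller does better. When the errors are bounded relative to the regulated output, near-optimal controllers come from SDPs and at most one scalar search. For the quadratic cost and unstructured errors, ordinary Wasserstein design is optimally resilient to model discrepancy when its radius is set by (24).

## References

[1] J. Hajar, T. Kargin, and B. Hassibi, "Wasserstein distributionally robust regret-optimal control under partial observability," arXiv:2307.04966, 2023.

[2] O. Sabag, G. Goel, S. Lale, and B. Hassibi, "Regret-optimal LQR control," arXiv:2105.01244, 2021.

[3] G. Goel and B. Hassibi, "Regret-optimal measurement-feedback control," *L4DC*, 2021.

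[4] F. Al Taha, S. Yan, and E. Bitar, "A distributionally robust approach to regret optimal control using the Wasserstein distance," *IEEE CDC*, 2023.

[5] T. Kargin, J. Hajar, V. Malik, and B. Hassibi, "Infinite-horizon distributionally robust regret-optimal control," *ICML*, 2024.

[6] S. Yan and C. W. Scherer, "Distributional robustness in output feedback regret-optimal control," arXiv:2508.10150, 2025.

[7] J. Nylöf, D. Kuhn, J. Lygeros, and G. Ferrari-Trecate, "Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise," arXiv:2609.27653, 2026.

[8] J. C. Doyle, "Guaranteed margins for LQG regulators," *IEEE Trans. Autom. Control*, 1978.

[9] A. A. Stoorvogel, "The robust $H_2$ control problem: a worst-case design," *IEEE Trans. Autom. Control*, 1993.

[10] F. Paganini, "Frequency domain conditions for robust $H_2$ performance," *IEEE Trans. Autom. Control*, 1999.

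[11] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Systems, Estimation, and Control*, 1993.

[12] A. V. Savkin and I. R. Petersen, "Nonlinear versus linear control in the absolute stabilizability of uncertain systems with structured uncertainty," *IEEE Trans. Autom. Control*, 1995.

[13] I. R. Petersen, M. R. James, and P. Dupuis, "Minimax optimal control of stochastic uncertain systems with relative entropy constraints," *IEEE Trans. Autom. Control*, 2000.

[14] F. Micheli, A. Tsiamis, and J. Lygeros, "Data-driven distributionally robust system level synthesis," preprint, 2024.

[15] J. Liu and P. Seiler, "Robust regret optimal control," *Int. J. Robust Nonlinear Control*, 2024.

[16] J. Liu and P. Seiler, "Robust regret control with uncertainty-dependent baseline," arXiv:2510.21415, 2025.

[17] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, 1956.

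[18] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[19] J. Abernethy, P. L. Bartlett, and E. Hazan, "Blackwell approachability and no-regret learning are equivalent," *COLT*, 2011.

[20] J. Backhoff-Veraguas, D. Bartl, M. Beiglböck, and M. Eder, "Adapted Wasserstein distances and stability in mathematical finance," *Finance and Stochastics*, 2020.

[21] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[22] J.-P. Aubin and I. Ekeland, *Applied Nonlinear Analysis*. Wiley, 1984, ch. 6.

[23] E. G. Katsoulis, R. L. Moore, and T. T. Trent, "Interpolation in nest algebras and applications to operator corona theorems," *J. Operator Theory*, 1993.

[24] A. Rantzer, "On the Kalman–Yakubovich–Popov lemma," *Systems & Control Letters*, 1996.
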